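# KY FAN MINIMAX INEQUALITIES WITH FINITELY MANY POINTS AND WEAK ε-NETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Ky Fan's inequality on self-segment-dense sets for set-valued mappings into a Banach function space over a probability space, with proper cone-quasiconcavity weakened to ordinary cone-quasiconcavity. On a $d$-dimensional compact convex set, the inequality survives if the solution point is replaced by $k$ points and, for each test point, a set of measure $\varepsilon$ is disregarded. The best $k$ equals the worst-case size of weak $\varepsilon$-nets for convex sets in $\mathbb R^d$, up to a constant rescaling of $\varepsilon$ and factors polynomial in $d$ and in the logarithm of that size. For quasimonotone mappings the best $k$ is $d/\varepsilon$, up to logarithmic factors. For single-valued Lipschitz mappings and an additive tolerance, a dimension-free bound holds exactly in Banach spaces of nontrivial type. We apply the results to variational inequalities and to voting with intransitive convex preferences.

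## 1. Introduction and preliminaries

Fan's minimax inequality [8] is a basic existence principle for games, variational inequalities and fixed points. It has vector-valued and set-valued relatives (see, e.g., [9], [26]), and László and Viorel [18] showed that several of its hypotheses are needed only on a self-segment-dense set. Zhang [25] combined these two directions. For a set-valued mapping $F$ into a space ordered by a strongly minihedral cone, he obtained a point $y_0$ with
$$\sup_{x}F(x,y_0)\le \sup_x F(x,x).$$

That theorem requires $F(\cdot,y)$ to be *properly* cone-quasiconcave. This condition excludes even $F(x,y)=(x-y,\,y-x)$ on $[0,1]$, for which the conclusion is false. We ask what remains true under ordinary quasiconcavity.

Let the values of $F$ be sets of functions on a probability space $(\Omega,\mu)$, and let $\beta$ be an upper bound for $F$ on the diagonal. We look for points $y_1,\dots,y_k$ such that
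$$\mu\Big\{\min_{1\le j\le k}\ \sup F(x,y_j)>\beta\Big\}\le\varepsilon \tag{1.1}$$
for every $x$. Zhang's conclusion is the case $k=1$, $\varepsilon=0$. Consider $F(x,y)(\omega)=|y-\omega|-|x-\omega|$ on $[0,1]$, with Lebesgue measure. It shows that $\varepsilon$ must be positive, that $k$ must grow as $\varepsilon\to0$, and that the exceptional set must be allowed to depend on $x$.

Under Zhang's continuity hypotheses, on a domain of dimension $d$, we prove the following.

- The number of points can be bounded in terms of $d$ and $\varepsilon$ alone (Theorem 2.1). Finding the best bound is, up to small factors, the same problem as finding the size of weak $\varepsilon$-nets for convex sets (Theorem 2.2), a long-standing problem of discrete geometry. In particular, the number can be polynomially larger than $1/\varepsilon$ already for $d=3$.
- If $F$ is quasimonotone, then $O(d\varepsilon^{-1}\log^2(1/\varepsilon))$ points suffice, and the order $d/(\varepsilon\log d)$ can be necessary (Theorem 2.5).

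No infinite-dimensional domain admits a uniform bound (Example 2.4). Theorem 2.7 identifies the Banach spaces in which a Lipschitz condition and an additive tolerance restore one.

The closest earlier results come from social choice. Greenberg's theorem [11] corresponds to finite $\Omega$, $k=1$ and $\varepsilon=d/(d+1)$. For voters who rank finitely many candidates, sets satisfying the analogue of (1.1) were introduced by Elkind, Lang and Saffidine [7]. Jiang, Munagala and Wang [16] proved that $O(1/\varepsilon)$ candidates suffice, and sharper bounds are given in [5] and [22]. These bounds rely on transitivity, which a Ky Fan bifunction lacks. Weak nets have been used for Euclidean preferences, where the voters are the points to be pierced (see [2]). The random minimax inequality of [12] allows the solution to depend on $\omega$, whereas our points do not.

We borrow from [16] the plan of first finding a stable lottery and then rounding it. Our rounding uses the extremal-point argument from the fractional Helly theorem (see [20, Chapter 8]), applied to two random samples at once.

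Throughout, $X$ is a real Hausdorff locally convex space and $X_0\subset X$ is nonempty, compact and convex. When $\dim X_0\le d$, where $d\ge1$, we regard $X_0$ as a subset of $\mathbb R^d$. The space $V$ is a *Banach function space* over a probability space $(\Omega,\mu)$, that is, an order ideal of $L^0(\mu)$ with a complete lattice norm. Examples are $L^p(\mu)$ and $\mathbb R^n$. Its positive cone $C$ is strongly minihedral: every nonempty upper bounded set has a supremum, which is the a.e. supremum of a countable subset. Norm convergence in $V$ implies convergence in measure.

The letter $c$ denotes positive absolute constants, which may change from line to line. We write $\Delta(A)$ for the simplex of probability measures on a finite set $A$, and $\nu_S$ for the normalized restriction of a measure $\nu$ to $S$.

**Definition 1.1** ([18]). A dense subset $D$ of $X_0$ is *self-segment-dense* if $[x,y]\cap D$ is dense in $[x,y]$ for all $x,y\in D$.

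**Definition 1.2.** Let $G:X_0\to2^V$ have nonempty upper bounded values.

(i) $G$ is *lower semicontinuous* at $u$ if every open set that meets $G(u)$ meets $G(u')$ for all $u'$ near $u$.

(ii) $G$ is *cone-quasiconcave* on $D$ if $\sup G(x_1)\wedge\sup G(x_2)\le\sup G(x)$ whenever $x_1,x_2\in D$ and $x\in[x_1,x_2]\cap D$.

Properly cone-quasiconcave, cone-concave and convex mappings in the sense of [25, Definition 1.5] all satisfy (ii).

**Definition 1.3.** Let $D$ be self-segment-dense in $X_0$, and let $\beta\in V$. A mapping $F:X_0\times X_0\to2^V$ with nonempty upper bounded values is *admissible* if the following conditions hold.

(i) For each $x\in D$, $F(x,\cdot)$ is lower semicontinuous on $X_0$.

(ii) For each $y\in D$, $F(\cdot,y)$ is cone-quasiconcave on $D$.

(iii) For each $y\in X_0$, $F(\cdot,y)$ is lower semicontinuous at the points of $X_0\setminus D$.

(iv) $\sup F(x,x)\le\beta$ for all $x\in D$.

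It is *quasimonotone* if $\sup F(x,y)\wedge\sup F(y,x)\le\beta$ for all $x,y\in D$. Points $y_1,\dots,y_k\in X_0$ form an *$\varepsilon$-solution* if (1.1) holds for all $x\in X_0$.

**Definition 1.4.** A *weak $\varepsilon$-net* for a finitely supported probability measure $\nu$ on $\mathbb R^d$ is a set that meets every convex $K$ with $\nu(K)\ge\varepsilon$. We denote by $w(d,\varepsilon)$ the least integer such that every such $\nu$ has a weak $\varepsilon$-net of at most that size.

This number is finite by Alon, Bárány, Füredi and Kleitman [1]. Equal atoms show that $w(d,\varepsilon)\ge\lfloor1/\varepsilon\rfloor$. Restricting to uniform measures, as is customary, matters only up to a factor $2$ in $\varepsilon$.

**Lemma 1.5** ([14], [4], [17]). *Let $\pi$ be a finitely supported probability measure, let $\mathcal R$ be a family of VC-dimension at most $v$, and let $0<\alpha\le1/2$. Then some subset of $\operatorname{supp}\pi$ of size at most $cv\alpha^{-1}\log(1/\alpha)$ meets every $R\in\mathcal R$ with $\pi(R)\ge\alpha$. In $\mathbb R^d$, half-spaces have VC-dimension $d+1$, and polytopes with at most $m$ vertices, $m\ge3$, have VC-dimension at most $cd^2m\log m$.*

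Fixing representatives, we put $B(x,y)=\{\omega:\sup F(x,y)(\omega)>\beta(\omega)\}$.

**Lemma 1.6.** *Let $X_0$ be metrizable, and let $F$ satisfy conditions* (i) *and* (iii) *of Definition 1.3. Here $\beta$ may be any measurable function.*

(a) *For $x_1,\dots,x_m\in D$, the function $(y_1,\dots,y_m)\mapsto\mu\big(\bigcap_jB(x_j,y_j)\big)$ is lower semicontinuous.*

(b) *Suppose that for each finite $A\subset D$ some $k$ points satisfy* (1.1) *for all $x\in A$. Then some $k$ points satisfy* (1.1) *for all $x\in X_0$.*

*Proof.* Let $G$ be lower semicontinuous at $u$, and let $u_n\to u$. For $z\in G(u)$, choose $z_n\in G(u_n)$ with $z_n\to z$. Convergence in measure gives $\mu(\{z>\beta\}\setminus\{z_n>\beta\})\to0$. Up to a null set, $\{\sup G(u)>\beta\}$ is a countable union of such sets $\{z>\beta\}$. Hence
$$\mu\big(\{\sup G(u)>\beta\}\setminus\{\sup G(u_n)>\beta\}\big)\to0. \tag{1.2}$$
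This proves (a). By (a) and the compactness of $X_0^k$, the assumption in (b) yields $k$ points satisfying (1.1) for all $x\in D$. By (1.2) and (iii), the left side of (1.1) is lower semicontinuous in $x$ at the points outside $D$. Since $D$ is dense, (b) follows. □

Given a nonempty finite set $A\subset D$, we put
$$P_\omega(y)=\operatorname{conv}\{a\in A:\omega\in B(a,y)\}.$$

**Lemma 1.7.** *Let $\dim X_0<\infty$, let $F$ be admissible, and let $x,y\in X_0$.*

(a) *For almost every $\omega$, $y\notin P_\omega(y)$.*

(b) *If $F$ is quasimonotone, then for almost every $\omega$, $x\notin P_\omega(y)$ or $y\notin P_\omega(x)$.*

*Proof.* For nonempty $S\subset A$, write $B(S,y)=\bigcap_{a\in S}B(a,y)$. Order the points of $A$, and define inductively
$$E_{\{a\}}=\{a\},\qquad E_{S\cup\{a\}}=\bigcup_{z\in E_S}[z,a]\cap D,$$
where $a$ comes after all points of $S$. By self-segment-density, $E_S$ is dense in $\operatorname{conv}S$. By condition (ii) and induction, $B(S,y)\subset B(x,y)$ up to a null set whenever $x\in E_S$ and $y\in D$.

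Taking $x=y$ and using (iv), we get $\mu(B(S,y))=0$ for $y\in E_S$. Lemma 1.6(a) extends this to all $y\in\operatorname{conv}S$, which proves (a).

If $F$ is quasimonotone, then $B(S,y)\cap B(S',x)$ is null for $x\in E_S$ and $y\in E_{S'}$. Lemma 1.6(a) extends this to $x\in\operatorname{conv}S$ and $y\in\operatorname{conv}S'$, which proves (b). □

**Lemma 1.8.** *Let $A$ be a finite set, and let $0<t<1/2$. For $\nu\in\Delta(A)$ and $x\in A$, let $g_\nu(x,\omega)\in[0,1]$ be continuous in $\nu$ and measurable in $\omega$. Suppose that for each $\nu$ and almost every $\omega$,*
$$\nu\{x:g_\nu(x,\omega)<2t\}\le\eta.$$
*Then there is $\nu\in\Delta(A)$ with $\mu\{\omega:g_\nu(x,\omega)<t\}\le\eta$ for all $x\in A$.*

*Proof.* Let $\psi:[0,1]\to[0,1]$ be continuous, equal to $1$ on $[0,t]$ and to $0$ on $[2t,1]$. The functions $h_x(\nu)=\int\psi(g_\nu(x,\omega))\,d\mu$ are continuous, and $\sum_x\nu(x)h_x(\nu)\le\eta$. Apply Fan's inequality [8] to $(\nu',\nu)\mapsto\sum_x\nu'(x)h_x(\nu)$ on $\Delta(A)$. It gives $\nu$ with $h_x(\nu)\le\eta$ for all $x$. □

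Now let $X_0\subset\mathbb R^d$. Consider all nonempty intersections of convex hulls of subsets of $A$. Each has a unique point of least Euclidean norm, and we let $A^+$ be the finite set of these points. Thus $A\subset A^+\subset\operatorname{conv}A$.

**Lemma 1.9.** *Let $0<\varepsilon\le1/2$ and $0<t\le\varepsilon/4$. Let $\pi$ be a finitely supported probability measure on $X_0$, and put $g(x,\omega)=\pi\{y:x\notin P_\omega(y)\}$. Suppose that*
$$\mu\{\omega:g(x,\omega)<t\}\le\varepsilon/2\quad\text{for all }x\in A^+.$$
*Then some $k\le cdt^{-1}\log^2(1/t)$ points satisfy* (1.1) *for all $x\in A$.*

*Proof.* For a large absolute constant $c_0$, put
$$n=\lceil c_0\log(1/t)\rceil,\quad m=\lceil nt^{-1}\log(2/\varepsilon)\rceil,\quad N=d(n+1),\quad k=d(m+1).$$
Suppose that no $k$ points work. Draw $\omega_1,\dots,\omega_N$ from $\mu$ and $y_1,\dots,y_k$ from $\pi$, all independently, and let
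$$Q=\bigcap_{i\le N}\bigcap_{j\le k}P_{\omega_i}(y_j).$$
For every choice of the $y_j$, some $x\in A$ lies in $\bigcap_jP_\omega(y_j)$ for a set of $\omega$ of measure greater than $\varepsilon$. Hence $\Pr(Q\ne\emptyset)\ge\varepsilon^N$.

Suppose that $Q\neq\emptyset$, and let $z$ be its point of least norm. Apply Helly's theorem to the sets $P_{\omega_i}(y_j)$ together with the open ball $\{|u|<|z|\}$. It shows that at most $d$ of these sets already have an intersection that misses the ball. So there are index sets $I,J$ with $|I|=|J|=d$ such that $z$ is the point $z_{I,J}$ of least norm in $\bigcap_{i\in I,j\in J}P_{\omega_i}(y_j)$.

Fix $I,J$, and condition on $(\omega_i)_{i\in I}$ and $(y_j)_{j\in J}$. Then $z_{I,J}$, if defined, is a fixed point of $A^+$. If it lies in $Q$, one of two things happens.

- All $dn$ remaining $\omega_i$ satisfy $g(z_{I,J},\omega_i)<t$. This has probability at most $(\varepsilon/2)^{dn}$.
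- Some remaining $\omega_i$ does not, and for the first such $i$ all $dm$ remaining $y_j$ satisfy $z_{I,J}\in P_{\omega_i}(y_j)$. This has probability at most $(1-t)^{dm}\le(\varepsilon/2)^{dn}$.

Therefore
$$\varepsilon^{d(n+1)}\le2\binom Nd\binom kd\Big(\frac\varepsilon2\Big)^{dn}\le2\big(e^2(n+1)(m+1)\big)^d\Big(\frac\varepsilon2\Big)^{dn}.$$
Take $d$th roots, and use $\varepsilon\ge t$ and $m+1\le3n/t^2$. We obtain $2^n\le12e^2n^2t^{-3}$, which is false when $c_0$ is large. □

## 2. Ky Fan minimax inequalities with finitely many points

**Theorem 2.1.** *Let $\dim X_0\le d$, let $0<\varepsilon\le1/2$, and put $w=w(d,\varepsilon/4)$. Every admissible $F:X_0\times X_0\to2^V$ has an $\varepsilon$-solution with at most $c\,d\,w\log^2w$ points.*

*Proof.* By Lemma 1.6(b), it suffices to treat the points $x$ of a finite set $A\subset D$.

Each $\nu\in\Delta(A^+)$ has a weak $\varepsilon/4$-net $W$ with $1\le|W|\le w$, and we may take $W\subset\operatorname{conv}A$. A set $W$ is such a net exactly when $\nu(S)<\varepsilon/4$ for every $S\subset A^+$ whose convex hull misses $W$. This is an open condition on $\nu$. Hence there are finitely many such sets $W_l$ and a continuous partition of unity $(\varphi_l)$ on $\Delta(A^+)$ such that $W_l$ is a weak $\varepsilon/4$-net for $\nu$ whenever $\varphi_l(\nu)>0$.

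Let $u_l$ be the uniform measure on $W_l$, and put
$$\pi_\nu=\sum_l\varphi_l(\nu)u_l,\qquad g_\nu(x,\omega)=\pi_\nu\{y:x\notin P_\omega(y)\}.$$
By Lemma 1.7(a), for almost every $\omega$ the convex set $K_l=\bigcap_{y\in W_l}P_\omega(y)$ misses $W_l$. Thus $\nu(K_l)<\varepsilon/4$ whenever $\varphi_l(\nu)>0$. Moreover,
$$g_\nu(x,\omega)\ge\frac1w\Big(1-\sum_l\varphi_l(\nu)\mathbf 1_{K_l}(x)\Big).$$
Markov's inequality now gives
$$\nu\{x:g_\nu(x,\omega)<1/(2w)\}\le\varepsilon/2.$$
Take $t=1/(4w)\le\varepsilon/4$. Lemma 1.8, applied on $A^+$, gives $\nu$ such that $\pi_\nu$ satisfies the hypothesis of Lemma 1.9. That lemma completes the proof. □

Weak nets cannot be avoided in this theorem. They can be recovered from its most classical case.

**Theorem 2.2.** *Let $0<\varepsilon\le1/3$, and let $k$ have the following property. For every polytope $X_0\subset\mathbb R^d$, every finite probability space $\Omega$ and all continuous vector fields $T_\omega:X_0\to\mathbb R^d$, the mapping*
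$$F(x,y)(\omega)=\langle T_\omega(y),x-y\rangle$$
*has an $\varepsilon$-solution with $k$ points, where $\beta=0$. Then*
$$w(d,3\varepsilon)\le c\,d^3k\log^5(2dk).$$

*Proof.* Let $\nu$ have finite support $A$. Put $X_0=\operatorname{conv}A$ and $\mathcal S=\{S\subset A:\nu(S)\ge3\varepsilon\}$. We must find a small set meeting $\operatorname{conv}S$ for each $S\in\mathcal S$. For $z\in X_0$, consider the depth
$$\rho_S(z)=\min_{\theta\in\mathbb R^d}\nu_S\{a:\langle\theta,a-z\rangle\le0\}.$$
Let $\theta_S(z)$ be a minimizer, and put $H_S(z)=\{a\in S:\langle\theta_S(z),a-z\rangle>0\}$. Then $\nu_S(H_S(z))=1-\rho_S(z)$.

First, we show that for every $\lambda\in\Delta(\mathcal S)$ there is $z\in X_0$ with
$$\sum_S\lambda(S)\rho_S(z)\ge\frac1{2k}. \tag{2.1}$$

Each $z$ has an open neighborhood $U_z$ such that $\langle\theta_S(z),a-y\rangle>0$ for all $y\in U_z$, $S\in\mathcal S$ and $a\in H_S(z)$. Choose a finite subcover $U_{z_1},\dots,U_{z_M}$ of $X_0$ and a subordinate partition of unity $(\varphi_l)$. Let $I_l(y)$ be the open interval with endpoints $\sum_{i<l}\varphi_i(y)$ and $\sum_{i\le l}\varphi_i(y)$.

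Take a set $\Sigma\subset(0,1)$ with $3kM$ elements. Give $\Omega=\mathcal S\times\Sigma$ the product of $\lambda$ and the uniform measure, and define the continuous fields
$$T_{(S,s)}(y)=\sum_l\operatorname{dist}\big(s,\mathbb R\setminus I_l(y)\big)\,\theta_S(z_l).$$
If $s\in I_l(y)$, then $y\in U_{z_l}$ and $T_{(S,s)}(y)$ is a positive multiple of $\theta_S(z_l)$. Hence $F(a,y)(S,s)>0$ for all $a\in H_S(z_l)$.

Let $y_1,\dots,y_k$ be an $\varepsilon$-solution. At least two thirds of the $s\in\Sigma$ are not endpoints of any $I_l(y_j)$. Average (1.1) over $x$ with respect to $\nu$. It follows that for one such $s$, with $l(j)$ defined by $s\in I_{l(j)}(y_j)$,
$$\frac{3\varepsilon}2\ge\sum_S\lambda(S)\,\nu\Big(\bigcap_jH_S(z_{l(j)})\Big)\ge3\varepsilon\Big(1-\sum_j\sum_S\lambda(S)\rho_S(z_{l(j)})\Big).$$
So some $z_{l(j)}$ satisfies (2.1).

Second, the vector $(\rho_S(z))_{S\in\mathcal S}$ takes only finitely many values. By (2.1) and von Neumann's minimax theorem, there is a finitely supported probability measure $\pi$ on $X_0$ with $\int\rho_S\,d\pi\ge1/(2k)$ for all $S\in\mathcal S$. Let $L=\lceil\log_2(4k)\rceil$. Since
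$$\rho_S\le\frac1{4k}+\sum_{i=1}^L2^{1-i}\,\mathbf 1\{\rho_S\ge2^{-i}\},$$
every $S\in\mathcal S$ has an index $i\le L$ with
$$\pi\{\rho_S\ge2^{-i}\}\ge\alpha_i:=\frac{2^i}{8kL}.$$
Note that $\alpha_i\le1/2$.

Finally, fix $S$ and this $i$. By Lemma 1.5, some $S'\subset S$ with at most $m_i=\lceil c\,d\,i\,2^i\rceil$ points meets every closed half-space of $\nu_S$-measure at least $2^{-i}$. By separation, every $z\notin\operatorname{conv}S'$ has $\rho_S(z)<2^{-i}$. Thus $\pi(\operatorname{conv}S')\ge\alpha_i$.

Again by Lemma 1.5, there is a set $W_i$, independent of $S$, that meets every polytope with at most $m_i$ vertices and $\pi$-measure at least $\alpha_i$, and
$$|W_i|\le c\,d^2m_i(\log m_i)\,\alpha_i^{-1}\log(1/\alpha_i)\le c\,d^3k\log^4(2dk).$$
The union of $W_1,\dots,W_L$ is the required net. □

Let $\kappa(d,\varepsilon)$ be the least number of points that gives an $\varepsilon$-solution for every admissible mapping on every domain of dimension at most $d$.

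**Corollary 2.3.** *For each fixed $d$,*
$$\limsup_{\varepsilon\to0}\frac{\log\kappa(d,\varepsilon)}{\log(1/\varepsilon)}=\limsup_{\varepsilon\to0}\frac{\log w(d,\varepsilon)}{\log(1/\varepsilon)}.$$

The value of the right side is not known for any $d\ge2$. Rubin [23], [24] proved that it is less than $d$ for $d\ge2$, and at most $3/2$ for $d=2$. Bhore, Browne and Zheng [3] proved that it is at least $3/2$ for $d\ge3$, and at least $\sqrt{d/2}-O(1)$. All these bounds now apply to Ky Fan's inequality.

The next example is a counterpart of Matoušek's lower bound for weak nets in high dimension [21].

**Example 2.4.** Let $X_0$ be any compact convex set with $d\le\dim X_0\le\infty$. Choose a continuous affine map $\Lambda:X\to\mathbb R^d$ with $\Lambda(X_0)\supset[-1,1]^d$. Give $\Omega=\{-1,1\}^d$ the uniform measure, and put
$$F(x,y)(p)=\langle p-\Lambda y,\Lambda x-\Lambda y\rangle .$$
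This mapping is admissible with $D=X_0$ and $\beta=0$.

Take $x$ with $\Lambda x=\xi$, where $\xi$ is a uniformly random sign vector independent of $p$. By symmetry and the Paley–Zygmund inequality, $\langle p,\xi\rangle\ge\sqrt d/2$ with probability at least $3/32$. On this event, $F(x,y)(p)\le0$ forces
$$\langle p+\xi,u\rangle\ge|u|^2+\sqrt d/2,\qquad u=\Lambda y.$$
By Hoeffding's inequality, this has probability at most $e^{-\sqrt d/2}$ for each fixed $u$. So every $\frac1{16}$-solution has at least $e^{\sqrt d/2}/32$ points. In particular, a bound valid for all admissible mappings on $X_0$ exists only if $\dim X_0<\infty$.

For quasimonotone mappings the number of points is much smaller, and we can determine it up to logarithms.

**Theorem 2.5.** *Let $0<\varepsilon\le1/2$.*

(a) *If $\dim X_0\le d$, then every admissible quasimonotone $F$ has an $\varepsilon$-solution with at most $c\,d\,\varepsilon^{-1}\log^2(1/\varepsilon)$ points.*

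(b) *For each $d\ge2$, there are $X_0$ with $\dim X_0\le d$, a finite $\Omega$, and a single-valued $F$, affine in each variable, with $F(x,y)=-F(y,x)$, such that every $\varepsilon$-solution with $\beta=0$ has at least $c\,d/(\varepsilon\log d)$ points.*

*Proof.* (a) Fix a finite $A\subset D$, and put $t=\varepsilon/8$. For $\nu\in\Delta(A^+)$, let
$$g_\nu(x,\omega)=\nu\{y:x\notin P_\omega(y)\},\qquad S=\{x\in A^+:g_\nu(x,\omega)<2t\}.$$
By Lemma 1.7(b), for almost every $\omega$,
$$\nu(S)^2\le2\sum_{x\in S}\nu(x)g_\nu(x,\omega)\le4t\,\nu(S).$$
So $\nu(S)\le\varepsilon/2$. Now apply Lemmas 1.8, 1.9 and 1.6(b).

(b) Put $n=\lfloor d/2\rfloor$, $r=\lfloor1/(2\varepsilon)\rfloor$ and $s=32\log(8n)$. Let $\mathbb D$ be the closed unit disc in the plane, let $\Delta=\Delta(\{1,\dots,n\})$, and let $X_0=\mathbb D\times\Delta\times\Delta$. This set has dimension $2n$. Choose distinct unit vectors $v_1,\dots,v_r$ in the plane, and $M\ge16$ so large that the caps
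$$\{a\in\mathbb D:\langle v_h,a\rangle>1-2/M\},\qquad h=1,\dots,r,$$
are disjoint.

Let $\omega=(h,R)$, where $h$ is uniform in $\{1,\dots,r\}$ and, independently, $R\subset\{1,\dots,n\}$ contains each index independently with probability $3/4$. For $x=(a,p,q)$ and $x'=(a',p',q')$, define
$$F(x,x')(h,R)=M\langle v_h,a-a'\rangle+M\big(p(R)-p'(R)\big)+\langle q,p'\rangle-\langle q',p\rangle .$$

Take any $k<rn/s$ points $y_j=(a_j,p_j,q_j)$. For some $h$, the set $J$ of indices $j$ with $a_j$ in the $h$th cap has $|J|<n/s$. Choose $i$ with
$$\sum_{j\in J}q_j(i)\le|J|/n<1/s.$$
Let $J_0$ consist of those $j\in J$ for which $p_j$ has a coordinate $p_j(i_j)\ge1/s$. There is $\tau>0$ such that
$$q=s\sum_{j\in J_0}q_j(i)\,e_{i_j}+\tau(1,\dots,1)\in\Delta .$$
Put $x=(v_h,e_i,q)$. If $i\in R$, then
$$F(x,y_j)(h,R)=M\big(1-\langle v_h,a_j\rangle\big)+M\big(1-p_j(R)\big)+\big(\langle q,p_j\rangle-q_j(i)\big).$$
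The first two terms are nonnegative and the third is at least $-1$. We distinguish three cases.

- If $j\notin J$, the first term is at least $2$.
- If $j\in J_0$, the third term is at least $\tau$.
- If $j\in J\setminus J_0$, the second term is at least $2$ unless $p_j(R)>7/8$. Since $\sum_lp_j(l)^2\le1/s$, Hoeffding's inequality bounds the probability of this exception by $e^{-s/32}=1/(8n)$.

Hence $\min_jF(x,y_j)>0$ on a set of measure at least $(3/4-1/8)/r>\varepsilon$. So every $\varepsilon$-solution has at least $rn/s\ge cd/(\varepsilon\log d)$ points. □

*Remark 2.6.* We do not know whether the logarithmic gap in Theorem 2.5 can be closed. For $\varepsilon=1/2$, the optimal number lies between constant multiples of $d/\log d$ and $d$.

We turn to infinite dimensions. A Banach space has nontrivial Rademacher type if and only if its dual does, and if and only if it does not contain the spaces $\ell_1^n$ uniformly (see [6, Chapter 13]). The same condition governs approximate Helly theorems and approximate weak nets (see [13], [15]). The averaging step below is Maurey's empirical method.

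**Theorem 2.7.** *For a Banach space $X$, the following statements are equivalent.*

(a) *$X$ has nontrivial type.*

(b) *For all $\varepsilon,\delta\in(0,1)$, there is $k$ with the following property. Let $X_0$ be a compact convex subset of the unit ball of $X$. Let $F$ be single-valued and admissible with $D=X_0$, for any $V$, and suppose that $|F(x,y)-F(x',y)|\le\|x-x'\|$ a.e. for all $x,x',y\in X_0$. Then there are $y_1,\dots,y_k\in X_0$ with*
$$\mu\Big\{\min_jF(x,y_j)>\beta+\delta\Big\}\le\varepsilon\quad\text{for all }x\in X_0.$$

*Proof.* Assume (a). There are numbers $\gamma_m\to0$ such that $\mathbb E\|\sum_{j\le m}\pm u_j\|\le m\gamma_m$, with independent random signs, whenever the $u_j$ lie in the unit ball of $X$ or in that of $X^*$. Fix $m$ with $\gamma_m\le\delta/16$, and put $\eta=\varepsilon/2$ and $t=\eta^m\delta/40$. By Lemma 1.6(b), it suffices to treat a finite set $A\subset X_0$.

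Let $y$ be an average of $m$ points of $A$, and put $A_\omega(y)=\{a\in A:F(a,y)(\omega)>\beta(\omega)+\delta\}$. Suppose that $A_\omega(y)=S\neq\emptyset$ on a set of positive measure. On that set, quasiconcavity gives $F(x,y)>F(y,y)+\delta$ a.e. for each $x\in\operatorname{conv}S$. Hence $\operatorname{dist}(y,\operatorname{conv}S)\ge\delta$. So for almost every $\omega$ there is $\theta_{\omega,y}$ in the dual unit ball, depending only on $y$ and $A_\omega(y)$, with
$$\theta_{\omega,y}(a-y)\ge\delta\quad\text{for all }a\in A_\omega(y).$$

Let $\chi$ equal $1$ on $(-\infty,\delta/2]$, equal $0$ on $[\delta,\infty)$, and be affine in between. For $\nu\in\Delta(A)$, let $\pi_\nu$ be the law of the average of $m$ independent points with law $\nu$, and put
$$g_\nu(x,\omega)=\int\chi\big(\theta_{\omega,y}(x-y)\big)\,d\pi_\nu(y).$$

Let $\nu(S)\ge\eta$, and let $b$ be the barycenter of $\nu_S$. With probability at least $\eta^m$, all $m$ points lie in $S$. Given this, symmetrization yields $\mathbb E\|y-b\|\le2\gamma_m\le\delta/8$. So $\pi_\nu\{\|y-b\|\le\delta/4\}\ge\eta^m/2$.

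For such $y$, the function $x\mapsto\theta_{\omega,y}(x-y)$ is at least $-2$ and has $\nu_S$-mean at most $\delta/4$. It is therefore at most $\delta/2$ on a set of $\nu_S$-measure at least $\delta/10$. Thus the $\nu_S$-mean of $g_\nu(\cdot,\omega)$ is at least $2t$. It follows that $\nu\{x:g_\nu(x,\omega)<2t\}<\eta$. Lemma 1.8 gives $\nu$ with $\mu\{g_\nu(x,\cdot)<t\}\le\eta$ for all $x\in A$.

Draw $y_1,\dots,y_k$ independently from $\pi_\nu$. Symmetrization and the contraction principle [19, Theorem 4.12] give, for almost every $\omega$,
$$\mathbb E\max_{x\in A}\Big|g_\nu(x,\omega)-\frac1k\sum_j\chi\big(\theta_{\omega,y_j}(x-y_j)\big)\Big|\le\frac2{\sqrt k}+\frac{8\gamma_k}\delta .$$
Choose $k$ so that the right side is at most $\eta t$. For some choice of the $y_j$, the maximum is then less than $t$ outside a set of measure $\eta$. Outside this set, $g_\nu(x,\omega)\ge t$ implies $x\notin A_\omega(y_j)$ for some $j$. This proves (b).

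Now suppose that (a) fails, and let $k$ be given. Choose $s>2$ with $ke^{-s/16}<1/6$, and an integer $n>ks$. There are $u_1,\dots,u_n$ in the unit ball with $\|\sum a_iu_i\|\ge\frac12\sum|a_i|$ for all scalars $a_i$. Let $X_0$ be their convex hull, with barycentric coordinates $x(i)$. Let $\psi:[0,1]\to[0,1]$ be continuous, equal to $1$ on $[0,1/s]$ and to $0$ on $[2/s,1]$. For a uniformly random $R\subset\{1,\dots,n\}$, put
$$F(x,y)(R)=\frac12\sum_{l\in R}\psi(y(l))\big(x(l)-y(l)\big).$$
The hypotheses of (b) hold with $\beta=0$.

Given $y_1,\dots,y_k$, choose $i$ with $y_j(i)\le1/s$ for all $j$. By Hoeffding's inequality, $\sum_{l\in R}\psi(y_j(l))y_j(l)\ge3/4$ has probability at most $e^{-s/16}$. Hence $\min_jF(u_i,y_j)>1/8$ with probability at least $1/2-ke^{-s/16}>1/3$. So (b) fails for $\varepsilon=1/3$ and $\delta=1/8$. □

## 3. Applications

We first return to the variational inequality of [25, Theorem 3.1] and remove properness from its hypotheses. Let $L(X,V)$ be the space of continuous linear operators from $X$ to $V$. For $E\subset L(X,V)$, write $\langle E,u\rangle=\{\tau u:\tau\in E\}$.

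**Theorem 3.1.** *Let $\dim X_0\le d$, let $D$ be self-segment-dense in $X_0$, and let $0<\varepsilon\le1/2$. Suppose that $T:X_0\to2^{L(X,V)}$ has nonempty values and satisfies the following conditions.*

(i) *The set $\langle Tx,x-y\rangle$ is upper bounded for all $x,y\in X_0$.*

(ii) *For each $y\in D$, $x\mapsto\langle Tx,x-y\rangle$ is cone-quasiconcave on $D$.*

(iii) *For each $y\in X_0$, $x\mapsto\langle Tx,x-y\rangle$ is lower semicontinuous at the points of $X_0\setminus D$.*

*Then there are $k\le c\,d\,\varepsilon^{-1}\log^2(1/\varepsilon)$ points $y_j\in X_0$ such that*
$$\mu\Big\{\min_j\ \sup\langle Tx,x-y_j\rangle>0\Big\}\le\varepsilon\quad\text{for all }x\in X_0.$$
*For $d\ge2$, the order $d/(\varepsilon\log d)$ can be necessary, even for single-valued affine $T$.*

*Proof.* Put $F(x,y)=\langle Tx,x-y\rangle$ and $f=\sup F$. Every element of $F(x,y)$ lies on a continuous selection of $F(x,\cdot)$. So $F$ is admissible with $\beta=0$.

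For distinct $x,y\in D$, choose $z=(1-\lambda)x+\lambda y\in D$ with $0<\lambda<1$. By (ii),
$$\lambda f(x,y)\wedge(1-\lambda)f(y,x)=f(x,z)\wedge f(y,z)\le f(z,z)=0.$$
Thus $F$ is quasimonotone, and Theorem 2.5(a) applies.

The mapping of Theorem 2.5(b) is affine in each variable and vanishes on the diagonal. It therefore has the form $\langle Tx,x-y\rangle$ with $T$ affine, which gives the last assertion. □

Next, let $N$ voters choose among the points of $X_0$. Let $Q_i(y)\subset X_0$ be the set of alternatives that voter $i$ strictly prefers to $y$. We assume neither transitivity nor completeness. The preferences are *asymmetric* if $x\in Q_i(y)$ implies $y\notin Q_i(x)$.

**Theorem 3.2.** *Let $\dim X_0\le d$ and $0<\varepsilon\le1/2$. Suppose that each $Q_i(y)$ is convex and does not contain $y$, and that each set $\{y:x\in Q_i(y)\}$ is open in $X_0$. Then there are $k$ alternatives such that no alternative is preferred to all of them by more than $\varepsilon N$ voters, where*

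(a) *$k\le c\,d\,w\log^2w$ with $w=w(d,\varepsilon/4)$ in general;*

(b) *$k\le c\,d\,\varepsilon^{-1}\log^2(1/\varepsilon)$ if the preferences are asymmetric.*

*Proof.* Let $\mu$ be uniform on the voters, and take $V=\mathbb R^N$, $D=X_0$ and $\beta=0$. Put
$$F(x,y)=\big(\mathbf 1_{Q_i(y)}(x)\big)_{i\le N}-C.$$
By openness, $F(x,y)\subset F(x,y')$ for all $y'$ near $y$, so $F(x,\cdot)$ is lower semicontinuous. Convexity gives cone-quasiconcavity, $y\notin Q_i(y)$ gives condition (iv), and asymmetry gives quasimonotonicity. Apply Theorems 2.1 and 2.5(a). □

*Remark 3.3.* For $\varepsilon=1/2$, such a set is a Condorcet winning set, with ties allowed. For voters with transitive rankings of finitely many candidates, five candidates always suffice [22]. Theorem 3.2(b) shows that $O(d)$ alternatives suffice for asymmetric convex preferences with the openness property above, whether or not they are transitive.

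The dependence on $d$ cannot be removed. The weights in Theorem 2.5(b) are rational, so that example is a finite electorate. Its preferences are given by skew-symmetric biaffine functions, as in Fishburn's model [10], and it needs at least $cd/\log d$ alternatives.
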